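# The memory needed for recursive estimation of a survival probability under covariate-dependent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** A lifetime is right censored by a variable that is independent of it given a $d$-dimensional covariate. The $n$ observations arrive one at a time, and only $m$ bits can be carried from one to the next. We assume bounded hazards and a covariate density bounded above and below. The cumulative hazards of lifetime and censoring are Hölder in the covariate, uniformly in time, with known exponents $\alpha$ and $\beta$. When $\max(\alpha,\beta)\ge d/2$, we find the minimax rate for the marginal survival probability, up to logarithms, for every $m$ between a power of $\log n$ and $n$. Efficient estimation with polylogarithmic memory is possible if and only if $\min(\alpha,\beta)\ge d$. When $\min(\alpha,\beta)<d$ and $\max(\alpha,\beta)>d/2$, it takes $n^{\kappa+o(1)}$ bits, for an explicit $\kappa\in(0,1)$. In contrast, if the lifetime hazard is jointly Hölder, the conditional density at a point can be estimated at its usual rate with $O(\log^2n)$ bits, however rough the censoring is.

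**AMS 2000 subject classifications:** 62N02, 62G05, 62G20, 62L12, 68W27.

**Keywords and phrases:** Asymptotic efficiency, censored data, Kaplan–Meier estimator, limited memory, minimax rate, recursive estimation.

**Contents**

1. Introduction
2. Presentation of estimates
3. Assumptions and main results
4. Numerical values of the exponents
5. Proofs of the intermediate results

## 1. Introduction

The probability of surviving a given time is the first quantity reported in most studies of lifetimes. Under independent censoring it is estimated by the product-limit formula of [13]. When censoring depends on covariates that also affect the lifetime, that formula is in general inconsistent. Remedies are available if the whole sample can be stored. They include the conditional product-limit estimator of [4, 6] and the doubly robust estimators of [19, 23, 24, 28]. This paper asks what remains possible when the sample cannot be stored.

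Recursive kernel estimators go back to [25, 27]. Khardani and Semmar [14] introduced one for the conditional density of a censored response; see also [21]. They pointed out two limitations. Their Kaplan–Meier weights are not recursive (Remark 2.1 of [14]), and their censoring variable has to be independent of the covariate (Remark 3.1 of [14]). For the conditional hazard, [3] removed both limitations by estimating a ratio recursively. Anytime-valid inference for conditional hazard and survival functions is studied in [16], and streaming censored quantile regression in [12]. These targets are conditional on a covariate value or are regression coefficients. The marginal survival probability averages the conditional law over all covariate values, and one wants it at the rate $n^{-1/2}$.

Lower bounds under a memory constraint are known for nonparametric regression [18] and for Gaussian means [26]. The closest to ours concern the testing of discrete distributions [7]; see [5] for algorithms. We know of no such bound for covariate-dependent censoring in continuous time.

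We show that the two limitations in [14] can be removed together for the conditional density, but not always for the survival probability. In the Hölder model of Section 3, let $s_-$ and $s_+$ be the smaller and the larger of the two smoothness exponents. With enough memory, efficient estimation is possible as soon as $s_+>d/2$. With polylogarithmic memory it is possible exactly when $s_-\ge d$. So smoothness of one of the two laws cannot make up for roughness of the other. For $s_+\ge d/2$ we determine the whole trade-off between memory and accuracy, up to logarithms. For example, if $\alpha=\beta=s\in(d/2,d)$, the best rate with polylogarithmic memory is $n^{-s/(s+d)}$, and efficiency takes $n^{2(d-s)/(d+2s)+o(1)}$ bits.

Continuous time is responsible for these exponents. A cumulative hazard can oscillate $1/\epsilon$ times with amplitude $\epsilon$ while the hazard stays bounded. Errors of size $\epsilon$ in the two cumulative hazards can therefore cause a bias of order $\epsilon$, not $\epsilon^2$, and this bias is spread over time as well as over the covariate space. Both our estimator and our lower bound work on boxes in covariate and time.

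Several ingredients are borrowed. The estimator uses local least squares for hazards [1, 15], the product-integral calculus of [9], and the doubly robust transformation of [19]. It fits the nuisance functions on separate samples as in [17], telescopes over resolutions as in [8], and estimates inner products from random summaries in the spirit of [2]. The lower bound compares two mixtures, as [20] does for missing data. It also uses Stein's integration by parts [22], a device of [10] for shifting the base point of an experiment, and a Gaussian linearization from [11].

Section 2 constructs the estimator. Section 3 states the results and reduces them to lemmas. Section 4 tabulates the exponents, and Section 5 proves the lemmas.

## 2. Presentation of estimates

We observe independent copies $Z_1,\dots,Z_n$ of $Z=(X,Y,\delta)$, where $X\in[0,1)^d$, $Y=T\wedge C$ and $\delta=\mathbb 1_{\{T\le C\}}$. The nonnegative variables $T$ and $C$ are independent given $X$. Their conditional hazards are $\lambda(u|x)$ and $\gamma(u|x)$, their cumulative hazards are $\Lambda$ and $\Gamma$, and $\bar F=e^{-\Lambda}$, $\bar G=e^{-\Gamma}$. The target is
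$$\psi=\mathbb P(T>1).$$

An *$m$-bit recursive estimator* is a function of the last term of a sequence
$$\xi_i=F_i(\xi_{i-1},Z_i,\zeta_i)\in\{0,1\}^m,\qquad i=1,\dots,n,$$
where $\xi_0$ is fixed and the $\zeta_i$ are independent randomizations. The measurable maps $F_i$ are arbitrary. They may depend on $n$ and on the constants $d,\alpha,\beta,B$ of Section 3.

**Pseudo-observations.** Put $Q(u|x)=\bar F(1|x)/\bar F(u|x)$ and $W(u|x)=1/\bar G(u|x)$. For functions $q(u|x)$ and $w(u|x)$ of bounded variation in $u$, define random measures on $[0,1]$ by
$$\int f\,dU^q=\int_0^{Y\wedge1}f(u)\,q(du|X)-\delta\mathbb 1_{\{Y\le1\}}f(Y)q(Y|X),$$
$$\int f\,dV^w=\int_0^{Y\wedge1}f(u)\,w(du|X)-(1-\delta)\mathbb 1_{\{Y\le1\}}f(Y)w(Y|X),$$
and let
$$\Phi(q,w;Z)=\mathbb 1_{\{Y>1\}}w(1|X)-\int q(\cdot|X)\,dV^w .$$
The variable $\Phi(Q,W;Z)-\psi$ is the efficient influence function of $\psi$ [19, 23].

**Local estimates.** The *cells* of level $l$ are the $k_l=2^{ld}$ dyadic cubes of side $2^{-l}$. Consider the polynomials of degree at most $\lceil s_+\rceil$ in each coordinate. Fix a grid of interpolation nodes for them inside the unit cube, and rescale it to each cell. Write $x_p$ for the nodes of a cell and $\pi=(\pi_p)_p$ for its Lagrange basis. Choose $\varrho>0$ with $B^{-1}e^{-2B}\int\pi\pi^T\succeq4\varrho I$ on the unit cube.

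A *Poisson sample* is a string of consecutive observations whose length is an independent Poisson variable. Let $r=\lceil c_0\log n\rceil$, with $c_0$ large, and take a Poisson sample of mean size $rk_l$. In each cell, using only the observations that fall in it, put
$$R(u)=\sum_i\mathbb 1_{\{Y_i\ge u\}}\pi(X_i)\pi(X_i)^T,\qquad K_i(u)=\mathbb 1_{\{Y_i\ge u\}}R(u)^{-1}\pi(X_i).$$
Replace $K_i(u)$ by zero if $R(u)\succeq\varrho rI$ fails or if the cell holds more than $2Br$ observations. For $x$ in the cell, define
$$\hat q_l(u|x)=\sum_p\pi_p(x)\prod_{\substack{u<Y_i\le1\\ \delta_i=1}}\big(1-K_{ip}(Y_i)\big),\qquad \hat w_l(u|x)=\sum_p\pi_p(x)\prod_{\substack{Y_i\le u\\ \delta_i=0}}\big(1+K_{ip}(Y_i)\big).$$
Let $q_l$ and $w_l$ be their expectations. Note that $\hat q_l(1|x)=\hat w_l(0|x)=1$.

**The pilot.** Fix a large constant $c_1\ge5$. Let $l_0$ be the first level with $k_l\ge(\log n)^{c_1}$, and $l_1$ the last with $k_l\le n/(\log n)^{c_1}$. Let $J_*$ be the smallest power of two exceeding $k_{l_0}^{s_+/d}$. Average $J_*^2$ independent copies of $(\hat q_{l_0},\hat w_{l_0})$ at the times $j/J_*$, and interpolate linearly in time. We call the result the *pilot*.

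From now on we condition on the pilot. At level $l_0$ it replaces both $(\hat q_{l_0},\hat w_{l_0})$ and $(q_{l_0},w_{l_0})$.

**Components of the bias.** Put $\Psi_l=\mathbb E\Phi(q_l,w_l;Z)$. Lemma 3.4 shows that, for $l_0<l\le l_1$,
$$\Psi_l-\Psi_{l-1}=-\mathbb E\int(q_l-q_{l-1})\,dV^{w_l}+\mathbb E\int(w_l-w_{l-1})\,dU^{q_{l-1}}.\tag{2.1}$$
We expand each term in Lagrange polynomials and Haar functions. For $J=1,2,4,\dots$, the Haar family of frequency $J$ consists of the $J$ functions $\chi$ equal to $1$ and $-1$ on the two halves of a dyadic interval of length $1/J$, and to zero elsewhere. The constant function $1$ forms one more family, with $J=1$.

Fix $l$, a Haar family, one of the $2^d$ positions of a child cell in its parent, and a node index. Put $k=k_{l-1}$. For a cell $A$ of level $l-1$, let $x_A$ be the chosen node of the chosen child. Let $\pi_A$ be the corresponding Lagrange polynomial, extended by zero outside that child. For the first term of (2.1), set
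$$\mu_{A,\chi}=J\int_0^1(q_l-q_{l-1})(u|x_A)\chi(u)\,du,\qquad \nu_{A,\chi}=-k\,\mathbb E\Big[\pi_A(X)\int\chi\,dV^{w_l}\Big],$$
$$\Theta=\frac1k\sum_{A,\chi}\mu_{A,\chi}\nu_{A,\chi}.$$
For the second term, use $w_l-w_{l-1}$ and $U^{q_{l-1}}$ in place of $q_l-q_{l-1}$ and $-V^{w_l}$. We call each $\Theta$ a *component*, and attach to it the numbers
$$a=\min(1,Jk^{-s_-/d}),\qquad b=\min(1,Jk^{-s_+/d}),\qquad v=\frac k{nm}\Big\{\frac{a^2}J+\min\Big(\frac kn,\frac1J\Big)\Big\}.$$
A component is *kept* if $J\le n^{2/3}$ and $v\le(ab/J)^2$.

**Estimation of a kept component.** A *packet* consists of four independent Poisson samples. Three of them give the three local estimates whose means occur in $\mu$ and $\nu$. The fourth has mean size $k$, and a sum over it replaces $k\mathbb E$ in $\nu$. A packet thus gives unbiased statistics $\hat\mu_{A,\chi}$ and $\hat\nu_{A,\chi}$.

Let $N$ be the largest power of two not exceeding $n/(k\log^5n)$, and put $J_0=\min(J,N)$. Let $N'$ be the largest power of two not exceeding $\min(N,J/b^2)$. A *cluster* is a cell $A$ together with a dyadic time interval of length $1/J_0$. It contains the $J/J_0$ pairs $(A,\chi)$ with $\chi$ supported in that interval. Let $m_*$ be the largest power of two not exceeding $\min(m/\log^3n,\,kJ_0)$. Divide the $kJ_0$ clusters into $m_*$ strata of equal size.

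In one *round*, draw one cluster uniformly from each stratum, independently. Read $N'$ new packets, and form the averages $\bar\mu,\bar\nu$ of $\hat\mu,\hat\nu$ for the pairs in the selected clusters. The result of the round is
$$\frac{J_0}{m_*}\sum_{\text{selected }(A,\chi)}\bar\mu_{A,\chi}\bar\nu_{A,\chi}.$$
Let $\hat\Theta$ be the average of $N/N'$ independent rounds.

**The estimator.** Put $n_0=\lceil n/\log n\rceil$. The pilot and then the kept components are computed one after another from the first $n_0$ observations. In the analysis, these observations are continued by independent copies if necessary. Define
$$\tilde\psi_n=\frac1{n-n_0}\sum_{i>n_0}\Phi(q_{l_0},w_{l_0};Z_i)+\sum_{\text{kept}}\hat\Theta.$$
The estimator $\hat\psi_n$ is $\tilde\psi_n$ computed with $O(\log n)$ binary digits per number and truncated to $[-1,2]$. It is set to zero if the memory or the first $n_0$ observations run out.

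**Remark 2.1.** No product-limit estimate is ever computed from more than $O(\log n)$ observations. These small samples are discarded as soon as they have been added to running sums.

## 3. Assumptions and main results

Fix $\alpha,\beta>0$ and $B\ge3$, and put $s_-=\min(\alpha,\beta)$, $s_+=\max(\alpha,\beta)$. The class $H^\alpha(B)$ consists of the functions whose derivatives of order at most $\lceil\alpha\rceil-1$ are bounded by $B$, those of the top order being Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $B$.

**Assumption A1.** The covariate has a density $\ell$ with $B^{-1}\le\ell\le B$.

**Assumption A2.** For $u\in[0,1]$ and all $x$, $\lambda(u|x)\le B$ and $\gamma(u|x)\le B$.

**Assumption A3.** For each $u\in[0,1]$, $\Lambda(u|\cdot)\in H^\alpha(B)$ and $\Gamma(u|\cdot)\in H^\beta(B)$.

**Remark 3.1.** Up to the value of $B$, A3 says that the two conditional survival functions are smooth in the covariate, uniformly in time. Neither $\ell$ nor the hazards need be continuous.

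Let $\mathcal P$ be the set of laws satisfying A1–A3. We write $M$ for constants depending only on $d,\alpha,\beta,B$. The sign $\lesssim$ means an inequality for large $n$, up to a power of $\log n$ whose exponent depends only on these four numbers. In particular, that exponent does not depend on $c_1$.

### 3.1. Minimax rate with $m$ bits

Let
$$\mathcal R_{n,m}=\inf_{\hat\psi}\sup_{P\in\mathcal P}\big\{\mathbb E_P(\hat\psi-\psi)^2\big\}^{1/2},$$
where the infimum is over all $m$-bit recursive estimators. Define
$$\rho_1=(nm)^{-\frac{s_+}{2s_+-s_-+d}},\qquad \rho_2=\mathbb 1_{\{\alpha+\beta>d\}}\Big(n^{\alpha+\beta}\,m^{(\alpha+\beta+d)/2}\Big)^{-\frac1{\alpha+\beta+2d}},$$
and $\rho_{n,m}=n^{-1/2}+\rho_1+\rho_2$.

**Theorem 3.2.** *Under A1–A3 there is a constant $c$ such that the following hold for large $n$.*

*(i) If $(\log n)^c\le m\le n$, then $\hat\psi_n$ is an $m$-bit recursive estimator and*
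$$\sup_{P\in\mathcal P}\big\{\mathbb E_P(\hat\psi_n-\psi)^2\big\}^{1/2}\le(\log n)^c\big(\rho_{n,m}+n^{-s_+/d}\big).$$

*(ii) If $1\le m\le n$, then $\mathcal R_{n,m}\ge(\log n)^{-c}\rho_{n,m}$.*

*Hence, in the range of (i), $\rho_{n,m}$ is the minimax rate up to logarithms whenever $s_+\ge d/2$ or $m\le n^{(2s_+-s_-)/d}$.*

When $s_+<d/2$ and $m>n^{(2s_+-s_-)/d}$, the two bounds do not match, and we leave that case open.

#### 3.1.1. Proof of Theorem 3.2(i)

We use four lemmas.

**Lemma 3.3.** *Outside an event of probability at most $n^{-3}$ concerning the pilot, the following hold for $l_0\le l\le l_1$. First,*
$$\sup|q_l-Q|\lesssim k_l^{-\alpha/d},\qquad\sup|w_l-W|\lesssim k_l^{-\beta/d}.$$
*Second, $q_l$ and $w_l$ are Lipschitz in $u$ with constants $\lesssim1$. Third, $|\hat q_l|\lesssim1$ and, for every $x$ and every Borel function $f$,*
$$\mathbb E\Big(\int_0^1|f(u)|\,|\hat q_l(du|x)|\Big)^2\lesssim\int_0^1f^2 ,\tag{3.1}$$
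*and the same is true of $\hat w_l$.*

In the next two lemmas the pilot lies outside that event.

**Lemma 3.4.** *Identity (2.1) holds, and $\Psi_{l_1}-\Psi_{l_0}$ is the sum of all the components. In each component, one of the two arrays $\mu,\nu$ has entries $\lesssim a/J$ in absolute value, and the other has entries $\lesssim b/J$. In particular $|\Theta|\lesssim ab/J$. Moreover,*
$$|\Psi_{l_1}-\psi|\lesssim k_{l_1}^{-s_+/d},\qquad\sup_z|\Phi(q_{l_0},w_{l_0};z)-\Phi(Q,W;z)|\lesssim k_{l_0}^{-s_-/d}.$$

**Lemma 3.5.** *For each kept component, $\mathbb E\hat\Theta=\Theta$ and*
$$\operatorname{Var}\hat\Theta\lesssim v+\frac1n\Big(k^{-s_-/d}+\frac kn\Big).$$

**Lemma 3.6.** *If $m$ exceeds a large enough power of $\log n$, then with probability $1-O(n^{-2})$ neither the memory nor the observations run out, and rounding changes $\tilde\psi_n$ by at most $n^{-2}$.*

The components with $J>n^{2/3}$ have total size $\lesssim n^{-2/3}$. There are $O(\log^2n)$ others. Each of them, kept or not, causes a root mean square error
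$$\lesssim\min(ab/J,\sqrt v)+n^{-1/2}(k^{-s_-/d}+k/n)^{1/2}.$$
Write $\tau_\pm=s_\pm/d$. Then $\min(ab/J,\sqrt v)\le y_1+y_2$, where
$$y_1=\min\Big\{\frac{ab}J,\sqrt{\frac{a^2k}{Jnm}}\Big\},\qquad y_2=\min\Big\{\frac{ab}J,\sqrt{\frac k{Jnm}},\frac k{n\sqrt m}\Big\}.$$
Both $y_1$ and $y_2$ are at most $k^{-\tau_+}$.

Since $a^2/J\le k^{-\tau_-}$, we have $y_1^2\le k^{1-\tau_-}/(nm)$. If $\tau_-\ge1$, this gives $y_1\le(nm)^{-1/2}$. Otherwise we eliminate $k$ using $y_1\le k^{-\tau_+}$ and obtain $y_1\le\rho_1$.

Since $ab/J\le Jk^{-\tau_--\tau_+}$, we have
$$y_2^3\le\frac{k^{1-\tau_--\tau_+}}{nm}.$$
If $\alpha+\beta\le d$, eliminating $k$ by $y_2\le k^{-\tau_+}$ gives $y_2\le\rho_1$. If $\alpha+\beta>d$, eliminating it by $k\ge y_2n\sqrt m$ gives $y_2\le\rho_2$.

The last bound of Lemma 3.4 controls the effect of using the pilot in the average. Altogether,
$$\tilde\psi_n-\psi=\frac1{n-n_0}\sum_{i>n_0}\{\Phi(Q,W;Z_i)-\psi\}+E_n,\tag{3.2}$$
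where, given the pilot,
$$(\mathbb EE_n^2)^{1/2}\lesssim\rho_1+\rho_2+(nm)^{-1/2}+n^{-2/3}+k_{l_1}^{-\tau_+}+n^{-1/2}\big(k_{l_0}^{-\tau_-}+k_{l_1}/n\big)^{1/2}.\tag{3.3}$$
The variable $\Phi(Q,W;Z)$ is bounded by $M$. Because $\hat\psi_n$ is truncated, the exceptional events add only $O(n^{-2})$ to the mean square error. This proves (i). ∎

#### 3.1.2. Proof of Theorem 3.2(ii)

We need an information bound and a family of censored laws to which it applies.

**Lemma 3.7.** *Let $P_0$ be a probability law, and let $\mathcal B_1,\dots,\mathcal B_{k_*}$, $k_*\ge2$, be disjoint sets with $P_0(\mathcal B_j)\le2/k_*$. Let $f$ and $g$ have zero integral on each $\mathcal B_j$, with $|f|\le2a$, $|g|\le b$ and $b\le a\le1/12$. For $\theta\in[-1,1]^{k_*}$ and $\varepsilon\in[0,1]$, let $P_{\theta,\varepsilon}$ have $P_0$-density $1+\theta_j(f+\varepsilon g)$ on $\mathcal B_j$, and density $1$ elsewhere.*

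*Draw $\theta$ uniformly, and apply an $m$-bit recursion to $n$ observations from $P_{\theta,\varepsilon}$. The total variation distance $\Delta$ between the laws of $\xi_n$ for $\varepsilon=0$ and $\varepsilon=1$ satisfies*
$$\Delta^2\le M\log^3(nk_*)\;m\,b^2\,\frac n{k_*}\,\min\Big\{1,\;a^2\Big(1+\frac n{k_*}\Big)\Big\}.$$

**Lemma 3.8.** *There is a constant $c_2\in(0,1/12]$ with the following property. Let $k=2^{ld}$, let $J\le k^{s_-/d}$ be a positive integer, and put $a=c_2Jk^{-s_-/d}$ and $b=c_2Jk^{-s_+/d}$. Then $\mathcal P$ contains a family as in Lemma 3.7, with $k_*=kJ$, such that*
$$\psi(P_{\theta,0})=e^{-1},\qquad|\psi(P_{\theta,1})-e^{-1}|\ge\frac{ab}{MJ}\cdot\frac1{k_*}\sum_j\theta_j^2.$$

As $k_*\to\infty$, the average of the $\theta_j^2$ exceeds $1/6$ with probability tending to one. An estimator with error $o(ab/J)$ would therefore distinguish $\varepsilon=0$ from $\varepsilon=1$. So $\mathcal R_{n,m}\ge ab/(MJ)$ whenever $k_*\to\infty$ and $\Delta\to0$.

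*The term $\rho_1$.* Let $k$ be the smallest number of the form $2^{ld}$ above $(\log n)^4(nm)^{1/(2\tau_+-\tau_-+1)}$, and take $J=\lfloor k^{\tau_-}\rfloor$. Then
$$\Delta^2\le M(\log n)^3\,nm\,k^{-(2\tau_+-\tau_-+1)}\to0,\qquad ab/J\ge k^{-\tau_+}/M\gtrsim\rho_1.$$

*The term $\rho_2$.* We may suppose that $\alpha+\beta>d$ and $\rho_2\ge\rho_1$. Put $\bar k=(n^2\sqrt m)^{1/(\tau_-+\tau_++2)}$, which is at most $n^{5/6}$. Then
$$\rho_2=\bar k^{-\tau_--\tau_+}\,n/\bar k,\qquad\rho_2^3=\bar k^{1-\tau_--\tau_+}/(nm).$$
If $n/\bar k>\bar k^{\tau_-}$, the first identity gives $\rho_2>\bar k^{-\tau_+}$, and the second then gives $\rho_2<\rho_1$. Hence $n/\bar k\le\bar k^{\tau_-}$.

Let $k$ be the smallest number of the form $2^{ld}$ above $\bar k\log n$, and take $J=\lfloor n/k\rfloor$. This choice is allowed in Lemma 3.8, and $n/2\le k_*\le n$. Therefore
$$\Delta^2\le M(\log n)^3\,m\,a^2b^2\le M(\log n)^3(\bar k/k)^4\to0,\qquad ab/J\gtrsim\rho_2.$$

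*The term $n^{-1/2}$.* Take $X$ uniform and $\gamma=1$, and compare the constant hazards $\lambda=1$ and $\lambda=1+n^{-1/2}$. The two laws of the whole sample have bounded Kullback–Leibler divergence, while the values of $\psi$ differ by a multiple of $n^{-1/2}$. Le Cam's two-point bound completes the proof. ∎

### 3.2. Asymptotic normality

Define
$$\kappa=\max\Big\{0,\ \frac{d-s_-}{2s_+},\ \mathbb 1_{\{\alpha+\beta>d\}}\frac{2d-\alpha-\beta}{d+\alpha+\beta}\Big\}.$$
This is the smallest nonnegative exponent such that $\rho_1,\rho_2\le n^{-1/2}$ at $m=n^\kappa$. It vanishes exactly when $s_-\ge d$, and it is less than one when $s_+>d/2$.

**Theorem 3.9.** *Assume A1–A3 and $s_+>d/2$. If $c_1$ and then $c$ are chosen large enough, and $n^\kappa(\log n)^c\le m\le n$, then uniformly over $\mathcal P$,*
$$\sqrt n(\hat\psi_n-\psi)=\frac1{\sqrt n}\sum_{i=1}^n\{\Phi(Q,W;Z_i)-\psi\}+o_{\mathbb P}(1).$$
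*Thus $\hat\psi_n$ is asymptotically normal with the efficient variance $\sigma^2=\operatorname{Var}\Phi(Q,W;Z)$.*

*Conversely, if $0\le\kappa'<\kappa$, there is $\eta>0$ such that $\mathcal R_{n,m}\ge n^{-1/2+\eta}$ for all $m\le n^{\kappa'}$ and all large $n$.*

**Corollary 3.10.** *(i) For any $\alpha,\beta>0$, efficient estimation over $\mathcal P$ with polylogarithmic memory is possible if $s_-\ge d$. If $s_-<d$, the minimax risk with such memory exceeds $n^{-1/2}$ by a power of $n$.*

*(ii) Let $\hat\sigma_n^2$ be the running sample variance of the $\Phi(q_{l_0},w_{l_0};Z_i)$, $i>n_0$. Under the conditions of the first part of Theorem 3.9, and if $\sigma>0$, the interval $\hat\psi_n\pm z\hat\sigma_n/\sqrt n$ has asymptotic level $\mathbb P(|\mathcal N(0,1)|\le z)$.*

#### 3.2.1. Proof of Theorem 3.9 and Corollary 3.10

The power of $\log n$ hidden in (3.3) does not depend on $c_1$. We first take $c_1$ so large that the last term of (3.3) contributes $o(n^{-1/2})$. The term $k_{l_1}^{-\tau_+}$ is negligible because $\tau_+>1/2$. The first three terms are at most $n^{-1/2}$ at $m=n^\kappa$, and they decrease like powers of $m$. They are therefore negligible when $c$ is large.

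Since $n_0=o(n)$, the expansion follows from (3.2) and Lemma 3.6. The truncation is inactive with probability tending to one.

The converse follows from Theorem 3.2(ii). So does the negative half of Corollary 3.10(i), because $s_+/(2s_+-s_-+d)<1/2$ when $s_-<d$. The positive half is the case $\kappa=0$. Finally, $\hat\sigma_n^2$ is consistent by the last bound of Lemma 3.4 and the law of large numbers. ∎

### 3.3. The conditional density

The target of [14] is $\phi(t|x)=\lambda(t|x)\bar F(t|x)$. For it, the local estimates of Section 2 already suffice.

**Proposition 3.11.** *Assume A1 and A2, but not A3. Suppose that $\lambda\in H^\alpha(B)$ as a function of $(u,x)\in[0,1]^{d+1}$. For fixed $x$ and $t\in(0,1)$, there is a recursive estimator of $\phi(t|x)$ with $O(\log^2n)$ bits and mean square error $O(n^{-2\alpha/(2\alpha+d+1)})$.*

This is the usual rate for an $\alpha$-smooth density in $d+1$ variables.

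## 4. Numerical values of the exponents

Table 1 evaluates the formulas above for $d=4$; it involves no simulation. Every row has $s_+>d/2$, so efficient estimation is possible with enough memory. Logarithmic factors are omitted, and the table is symmetric in $\alpha$ and $\beta$.

| $(\alpha,\beta)$ | Best rate with polylogarithmic memory | Bits needed for efficiency |
|---|---|---|
| $(4,4)$ | $n^{-1/2}$ | polylogarithmic |
| $(3,3)$ | $n^{-3/7}$ | $n^{1/5}$ |
| $(5/2,5/2)$ | $n^{-5/13}$ | $n^{1/3}$ |
| $(4,2)$ | $n^{-2/5}$ | $n^{1/4}$ |
| $(10,2)$ | $n^{-5/11}$ | $n^{1/10}$ |
| $(3,1)$ | $n^{-1/3}$ | $n^{1/2}$ |

*Table 1.* Rates and memory requirements for $d=4$.

In the second and third rows the requirement comes from $\rho_2$, and in the last three it comes from $\rho_1$. The fifth row shows that a very smooth lifetime law does not remove the need for polynomial memory.

## 5. Proofs of the intermediate results

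**Proof of Lemma 3.3.** First consider the local estimates before the pilot is substituted. Fix a cell of side $h=2^{-l}$. Its number of observations is Poisson with mean at most $Br$, and $\mathbb ER(1)\succeq4\varrho rI$.

Call the sample *regular* in this cell if the cell holds at most $2Br$ observations and $R(1)\succeq2\varrho rI$. Apply Bernstein's inequality to the count and to each entry of $R(1)$. For large $c_0$, the sample is irregular with probability at most $n^{-5-s_+/d}$.

In all cases $|K_i|\le M/r$, and at most $2Br$ of the $K_i$ are nonzero. So all the products are bounded by $M$, and their jumps are at most $M/r$. Hence
$$\int|f(u)|\,|\hat q_l(du|x)|\le\frac Mr\sum_i|f(Y_i)|\mathbb 1_{\{Y_i\le1\}}.$$
The times $Y_i$ in the cell form a Poisson process with intensity at most $Mr$ on $[0,1]$. The first two moments of the sum give the Lipschitz bound and (3.1).

For the bias, fix a node $x_p$ and a time $t$. For $u\ge t$ put
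$$D(u)=e^{\Lambda(u|x_p)-\Lambda(t|x_p)}\prod_{t<Y_i\le u,\ \delta_i=1}(1-K_{ip}(Y_i)).$$
Then $D(t)=1$ and $D(1)=\hat q_l(t|x_p)/Q(t|x_p)$. Given the covariates, the $K_i$ are predictable, and the failure of subject $i$ has intensity $\mathbb 1_{\{Y_i\ge u\}}\lambda(u|X_i)$. Therefore
$$\mathbb ED(1)-1=\mathbb E\int_t^1D(u-)\Big\{\Lambda(du|x_p)-\sum_iK_{ip}(u)\Lambda(du|X_i)\Big\}.\tag{5.1}$$

On a regular sample, $\sum_iK_i(u)\pi(X_i)^T=I$ for all $u\le1$, so the weights reproduce polynomials. Let $\Lambda^\circ(u|\cdot)$ be $\Lambda(u|\cdot)$ minus its Lagrange interpolant. By A3, $|\Lambda^\circ|\le Mh^\alpha$. The integral in (5.1) equals
$$-\sum_i\int_t^1D(u-)K_{ip}(u)\,\Lambda^\circ(du|X_i).$$
Each integrand is bounded by $M/r$ and has at most $2Br$ jumps, so its total variation is at most $M$. Integration by parts bounds the sum by $Mrh^\alpha$. On an irregular sample the integral in (5.1) is at most $M$.

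Thus $|q_l-Q|\le Mrh^\alpha$ at the nodes. Since $Q(t|\cdot)\in H^\alpha(M)$, interpolation extends the bound to the cell. For $w_l$, use the same argument with
$$D(u)=e^{-\Gamma(u|x_p)}\prod_{Y_i\le u,\ \delta_i=0}(1+K_{ip}(Y_i)).$$

Now consider the pilot. By Hoeffding's inequality, with probability at least $1-n^{-3}$ all its values at the nodes and grid times are within $M\sqrt{\log n}/J_*$ of their means. These means are $M$-Lipschitz in time. Hence the linear interpolant has Lipschitz constant $\lesssim1$ and additional error $\lesssim1/J_*\le k_{l_0}^{-s_+/d}$. The Lipschitz bound implies (3.1) for the pilot. ∎

**Proof of Lemma 3.4.** Let $q$ and $w$ be Lipschitz in time, with $q(1|\cdot)=w(0|\cdot)=1$. The product rule applied to $u\mapsto w(u|X)q(u|X)\mathbb 1_{\{Y>u\}}$ gives a second expression for $\Phi$:
$$\Phi(q,w;Z)=q(0|X)+\int w(\cdot|X)\,dU^q.\tag{5.2}$$
Use the definition of $\Phi$ to change $q$, and (5.2) to change $w$. This gives (2.1). With Lemma 3.3, it also gives the stated bound on $\Phi(q_{l_0},w_{l_0};z)-\Phi(Q,W;z)$.

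Conditional independence of $T$ and $C$ yields, given $X=x$,
$$\mathbb E\,dV^w=\bar F\,d\{(w-W)\bar G\},\qquad\mathbb E\,dU^q=\bar G\,d\{(q-Q)\bar F\}.\tag{5.3}$$
Since $Q\bar F=\bar F(1|x)$ does not depend on time, it follows that
$$\mathbb E[\Phi(q,w;Z)|X=x]-\bar F(1|x)=-\int_0^1(q-Q)\bar F\,d\{(w-W)\bar G\}.$$
Take $(q,w)=(q_{l_1},w_{l_1})$. The integral is $\lesssim\sup|q-Q|$ directly, and $\lesssim\sup|w-W|$ after integration by parts. This bounds $\Psi_{l_1}-\psi$.

On each cell of level $l$, the differences $q_l-q_{l-1}$ and $w_l-w_{l-1}$ are polynomials in $x$. They are Lipschitz in time, so their Haar series converge uniformly. Substituting these expansions in (2.1) gives the sum of the components.

For the first term of (2.1), the uniform bound and the Lipschitz bound of Lemma 3.3 give
$$|\mu_{A,\chi}|\lesssim\min(k^{-\alpha/d},1/J).$$
By (5.3), the conditional mean of $V^{w_l}(I)$ for an interval $I$ is $\lesssim|I|$. After integration by parts it is also $\lesssim k^{-\beta/d}$. Since $k\mathbb P(X\in A)\le B$,
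$$|\nu_{A,\chi}|\lesssim\min(k^{-\beta/d},1/J).$$
For the second term, $\alpha$ and $\beta$ are exchanged. ∎

**Proof of Lemma 3.5.** The statistics of different cells $A$ are independent, because the samples are Poisson. Within a cell, $\hat\mu$ and $\hat\nu$ come from different samples and are independent. Each cluster is selected with probability $m_*/(kJ_0)$. Hence every round is unbiased.

We claim that, within a cell, the covariance matrices of $\hat\mu$ and $\hat\nu$ have operator norm $\lesssim1/J$. Take real coefficients $(c_\chi)$.

Integration by parts writes $\sum c_\chi\hat\mu_{A,\chi}$ as the integral of $-\sum c_\chi J\int_0^u\chi$ against a difference of two local estimates. The functions $J\int_0^u\chi$ are bounded by one and have disjoint supports of length $1/J$. So (3.1) bounds the second moment by $\lesssim|c|^2/J$. The constant family is covered by the boundedness of the local estimates.

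For $\hat\nu$, put $f=\sum c_\chi\chi$, so that $\int f^2=|c|^2/J$. The number of terms in the sum over the fourth sample is Poisson with bounded mean. Each term is bounded, up to a factor $\lesssim 1$, by $|f(Y)|\mathbb 1_{\{Y\le1\}}$ plus finitely many integrals of the form appearing in (3.1). This proves the claim.

Condition on the selected clusters, and suppose that they contain $n_A$ pairs in cell $A$. Restricted to those pairs,
$$\operatorname{Var}\langle\bar\mu,\bar\nu\rangle=\frac{\mu^T\Sigma_\nu\mu+\nu^T\Sigma_\mu\nu}{N'}+\frac{\operatorname{tr}(\Sigma_\mu\Sigma_\nu)}{N'^2}\lesssim n_A\Big(\frac{a^2}{J^3N'}+\frac1{J^2N'^2}\Big),$$
where $\Sigma_\mu,\Sigma_\nu$ are the covariance matrices for one packet. Also $\sum_An_A=m_*J/J_0$.

The sum of $\mu\nu$ over one cluster is $\lesssim ab/(JJ_0)$. So the random selection adds $\lesssim a^2b^2/(m_*J^2)$ to the variance of a round. Averaging the $N/N'$ rounds gives
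$$\operatorname{Var}\hat\Theta\lesssim\frac1{m_*N}\Big(\frac{a^2b^2N'}{J^2}+\frac{a^2J_0}{J^2}+\frac{J_0}{JN'}\Big)\lesssim\frac1{m_*N}\Big(\frac{a^2}J+\min\Big(\frac1N,\frac1J\Big)\Big).$$
The last step uses the definition of $N'$ and $b\le a$. Now substitute $1/N\lesssim k/n$ and $1/m_*\lesssim1/m+1/k$. In the term with $1/k$, use $a^2/J\le k^{-s_-/d}$. ∎

**Proof of Lemma 3.6.** The expected number of observations used by the pilot and the components is $O(n/\log^2n)$. It is Poisson, so it exceeds $n_0$ with negligible probability. The length of the current Poisson sample is tracked by one counter.

The pilot involves only polylogarithmically many numbers. During a round, we store the indices of the selected clusters, the observations of the current packet in their cells, and the nonzero running sums of $\hat\mu$ and $\hat\nu$. Each cell receives $O(\log n)$ observations from a packet, except with probability $n^{-5}$.

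If $J\le N$, a cluster has two running sums. If $J>N$, then $l>l_0+1$ for large $n$, since $J\le n^{2/3}$. In that case the pilot is not involved, and all local estimates are step functions. So $\hat\mu_{A,\chi}$ and $\hat\nu_{A,\chi}$ vanish unless the packet has an observation with $X\in A$ and $Y$ in the support of $\chi$. During a round, a cluster receives a Poisson number of observations with mean $O(rN'/N)=O(\log n)$. It therefore has $O(\log n)$ nonzero sums, except with probability $n^{-5}$.

By a union bound, a round stores $O(m_*\log n)$ numbers throughout. At $O(\log n)$ bits each, this is $O(m/\log n)$ bits.

For the rounding, replace each coordinate of $X$, and $Y\wedge2$, by the midpoint of its dyadic interval of length at most $n^{-c'}$. This preserves all cells and all comparisons with the dyadic times used. Except with probability $O(n^{2-c'})$, it also preserves the order of the times in $[0,1]$. If all samples are regular, the test $R(u)\succeq\varrho rI$ is passed both before and after rounding.

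With these discrete data fixed, the output is formed by a bounded number of layers of operations. They are sums of at most $n^{O(1)}$ terms, products with bounded partial products, inversions of matrices $\succeq\varrho rI$, and evaluations of functions with Lipschitz constant $n^{O(1)}$. Rounding the data and the stored numbers therefore changes the output by $n^{O(1)-c'}$. Take $c'$ large. ∎

**Proof of Lemma 3.7.** By convexity of total variation, we may fix the randomizations. Put $L=\log(nk_*)$.

*Step 1: an enlarged experiment.* Fix $\varepsilon_0\in[0,1]$ and let $f_0=f+\varepsilon_0g$, so that $|f_0|\le3a\le1/4$. The law $P_{\theta,\varepsilon}$ is the equal mixture of two laws. On $\mathcal B_j$, their densities are $1+2\theta_jf_0$ (type 1) and $1+2(\varepsilon-\varepsilon_0)\theta_jg$ (type 2). Generate each observation together with its type. Expectations below are taken at $\varepsilon=\varepsilon_0$, with $\theta$ random.

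The *label* of an observation is its type together with the set $\mathcal B_j$, if any, that contains it. The labels are independent of $\theta$. Let $e_j$ be the coordinate vectors of $\mathbb R^{k_*}$. For $Z_i\in\mathcal B_j$ put
$$\mathbf u_i=\mathbb 1_{\{\text{type }1\}}\frac{(1-\theta_j^2)f_0(Z_i)}{1+2\theta_jf_0(Z_i)}\,e_j,\qquad\mathbf v_i=\mathbb 1_{\{\text{type }2\}}\,2g(Z_i)\,e_j.$$
Both vectors are zero if $Z_i$ lies in no $\mathcal B_j$. They are centered given $\theta$ and the label, and $|\mathbf u_i|\le6a$, $|\mathbf v_i|\le2b$. For an interval $I$ of indices, write $\mathbf u_I$ and $\mathbf v_I$ for their sums over $I$, and $\xi_I^-,\xi_I^+$ for the states just before and just after $I$.

For any set $E$ of states, the derivative of $\mathbb P(\xi_n\in E)$ at $\varepsilon_0$ is $\mathbb E[\mathbb 1_{\{\xi_n\in E\}}\langle\theta,\mathbf v_{[1,n]}\rangle]$. It is therefore enough to prove the stated bound for
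$$\mathcal I=\mathbb E\big(\mathbb E[\langle\theta,\mathbf v_{[1,n]}\rangle\,|\,\xi_n]\big)^2,$$
uniformly in $\varepsilon_0$.

*Step 2: three elementary facts.* First, suppose that $\mathbb Ee^{\langle c,\mathbf w\rangle}\le e^{\varsigma|c|^2/2}$ for all $c$. Jensen's inequality gives $|\mathbb E[\mathbf w|E]|^2\le2\varsigma\log(1/\mathbb P(E))$ for every event $E$. So, if $\xi$ takes at most $2^m$ values,
$$\mathbb E\,|\mathbb E[\mathbf w|\xi]|^2\le2\varsigma m.\tag{5.4}$$

Second, let $N_I$ be one plus the largest number of observations of $I$ in a single $\mathcal B_j$. Chernoff's bound gives $(\mathbb EN_I^3)^{1/3}\le M(|I|/k_*+L)$. Given $\theta$ and the labels, Hoeffding's lemma shows that the hypothesis of (5.4) holds for $\mathbf u_I$ with $\varsigma=36a^2N_I$, and for $\mathbf v_I$ with $\varsigma=4b^2N_I$.

Third, let $\mathcal D_I$ consist of the labels and the type 1 observations in $I$. Given $\mathcal D_I$, the $\theta_j$ are independent. The density of $\theta_j$ is proportional to $p_j(t)=\prod_i(1+2tf_0(Z_i))$, the product being over the type 1 observations of $I$ in $\mathcal B_j$. Since
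$$\int_{-1}^1t\,p_j(t)\,dt=\int_{-1}^1\tfrac12(1-t^2)\,p_j'(t)\,dt,$$
we obtain
$$\mathbb E[\theta-\mathbf u_I\,|\,\mathcal D_I]=0.\tag{5.5}$$

*Step 3: the quadratic term.* We show that
$$\mathbb E\big(\mathbb E[\langle\mathbf u_I,\mathbf v_I\rangle\,|\,\theta,\xi_I^-,\xi_I^+]\big)^2\le ML^3a^2b^2m\,\frac{|I|}{k_*}\Big(1+\frac{|I|}{k_*}\Big).\tag{5.6}$$
Pad $I$ with idle steps so that its length is a power of two, and split it dyadically. Since $\langle\mathbf u_i,\mathbf v_i\rangle=0$, the inner product is the sum, over all levels and all pairs of siblings $I',I''$, of
$$\langle\mathbf u_{I'},\mathbf v_{I''}\rangle+\langle\mathbf v_{I'},\mathbf u_{I''}\rangle,$$
where $I'$ precedes $I''$.

Fix a level whose intervals have length $n'$. Condition on $\theta$ and on the states at all their endpoints; this can only increase the second moment of the conditional expectation. The event that these states take given values is a product of events concerning the separate intervals. So the intervals remain independent. The conditional mean of $\langle\mathbf u_{I'},\mathbf v_{I''}\rangle$ is thus $\langle\bar{\mathbf u}_{I'},\bar{\mathbf v}_{I''}\rangle$, where a bar denotes the conditional mean given $\theta$ and the two endpoint states of the interval.

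Given $\theta$ and all states up to the start of $I''$, the vector $\bar{\mathbf v}_{I''}$ is centered, and its covariance is at most that of $\mathbf v_{I''}$. The latter has operator norm at most $8b^2n'/k_*$. Consequently the terms from different sibling pairs are orthogonal, and
$$\mathbb E\langle\bar{\mathbf u}_{I'},\bar{\mathbf v}_{I''}\rangle^2\le\frac{8b^2n'}{k_*}\,\mathbb E|\bar{\mathbf u}_{I'}|^2\le Ma^2b^2m\,\frac{n'}{k_*}\Big(\frac{n'}{k_*}+L\Big).$$
The last step is (5.4), applied given $\theta$, the initial state and the labels. The terms with $\mathbf u$ and $\mathbf v$ exchanged satisfy the same bound. Summing over the pairs, and applying Minkowski's inequality over the $O(L)$ levels, gives (5.6).

Now take $I=[1,n]$. Type 2 observations carry no information on $\theta$. So (5.5) shows that $\langle\theta-\mathbf u_I,\mathbf v_I\rangle$ is centered given all observations and types. By (5.6),
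$$\mathcal I\le ML^3a^2b^2m\,\frac n{k_*}\Big(1+\frac n{k_*}\Big).\tag{5.7}$$

*Step 4: the bound without $a$.* It remains to prove $\mathcal I\le ML^3b^2mn/k_*$. By (5.7) we may assume $n\ge k_*$. Cut $[1,n]$ into at most $2n/k_*$ intervals of length at most $k_*$.

Let $S_j$ be the conditional mean of the sum of $\langle\theta,\mathbf v_i\rangle$ over the first $j$ intervals, given $\theta$ and the state after them. If $I$ is the next interval, put
$$G_I=\mathbb E[\langle\theta,\mathbf v_I\rangle\,|\,\theta,\xi_I^-,\xi_I^+].$$
Given $\theta$ and $\xi_I^-$, the observations in $I$ are independent of the earlier ones. Hence $S_{j+1}$ is a conditional expectation of $S_j+G_I$, and $\mathbb ES_jG_I=0$. Therefore $\mathcal I\le\sum_I\mathbb EG_I^2$, and it suffices to show that $\mathbb EG_I^2\le ML^3b^2m$.

Write $\theta=\mathbf u_I+\mathbf y$. The part of $G_I$ coming from $\mathbf u_I$ is covered by (5.6). For the other part, condition also on $\mathcal D_I$. The law of the type 2 observations does not depend on $\theta$. So the conditional mean of $\langle\mathbf y,\mathbf v_I\rangle$ is $\langle\mathbf y,\mathbf z\rangle$, where $\mathbf z$ is a function of $\mathcal D_I$, $\xi_I^-$ and $\xi_I^+$ only.

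For each possible initial state $\xi$, let $\Sigma_\xi$ be the second moment matrix of $\mathbf z$, given $\mathcal D_I$, when the recursion starts from $\xi$. With $\varsigma=4b^2N_I$, Jensen's inequality and (5.4) give
$$\|\Sigma_\xi\|\le\varsigma,\qquad\operatorname{tr}\Sigma_\xi\le2\varsigma m.$$
Moreover,
$$\mathbb E\langle\mathbf y,\mathbf z\rangle^2=\mathbb E\,\mathbf y^T\Sigma_{\xi_I^-}\mathbf y\le\mathbb E\max_\xi\mathbf y^T\Sigma_\xi\mathbf y.$$

Given $\mathcal D_I$, the coordinates of $\mathbf y$ are independent, bounded by $N_I$, and centered by (5.5). Let $\mathbf g$ be a standard Gaussian vector. The identity $e^{|\mathbf w|^2/2}=\mathbb E_{\mathbf g}e^{\langle\mathbf g,\mathbf w\rangle}$ and Hoeffding's lemma give
$$\mathbb E\Big[\exp\frac{\mathbf y^T\Sigma_\xi\mathbf y}{4N_I^2\varsigma}\,\Big|\,\mathcal D_I\Big]\le\mathbb E_{\mathbf g}\exp\frac{\mathbf g^T\Sigma_\xi\mathbf g}{4\varsigma}\le\exp\frac{\operatorname{tr}\Sigma_\xi}{2\varsigma}\le e^m.$$
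There are at most $2^m$ states, so the conditional mean of the maximum is at most $8N_I^2\varsigma m$. Its expectation is at most $Mb^2m\,\mathbb EN_I^3\le ML^3b^2m$. ∎

**Proof of Lemma 3.8.** Let $X$ be uniform. Fix a nonzero smooth function $\omega$ with values in $[0,1]$ and compact support in the open unit cube. Rescale it to a function $\omega_A$ on each cell $A$ of level $l$.

Divide $[0,1]$ into $J$ equal intervals $I$, and take as sets $\mathcal B_j$ the boxes $\{X\in A,\ Y\in I\}$. On the box $j$, put
$$\vartheta(u,x)=\theta_j\omega_A(x),\qquad\eta(u)=\frac{\sin(2\pi Ju)}{2\pi},\qquad\dot\eta(u)=\cos(2\pi Ju).$$
Of the two risks, failure and censoring, call *smooth* one whose exponent is $s_+$, and call the other *rough*. On $[0,1]$, give them the hazards
$$1+\frac{\varepsilon b\vartheta\eta}{1+(a/J)\vartheta\eta}\quad\text{(smooth)},\qquad1-\frac{a\vartheta\dot\eta+\varepsilon b\vartheta\eta}{1+(a/J)\vartheta\eta}\quad\text{(rough)}.$$
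After time $1$, let both hazards equal one. They lie in $[1/2,3/2]$, so A1 and A2 hold. Integrating their sum gives
$$\mathbb P(Y>u\,|\,X=x)=e^{-2u}\{1+(a/J)\vartheta\eta\},\qquad u\le1.\tag{5.8}$$

Let $P_0$ be the law at $\theta=0$. Multiplying each hazard by (5.8) shows that the density relative to $P_0$ is $1+\theta_j(f+\varepsilon g)$ on $\mathcal B_j$, with
$$f=a\,\omega_A\big(\eta/J-\dot\eta\,\mathbb 1_{\rm rough}\big),\qquad g=b\,\omega_A\,\eta\,(\mathbb 1_{\rm smooth}-\mathbb 1_{\rm rough}).$$
The indicators tell which risk occurred. The density equals one on $\{Y>1\}$. We have $|f|\le2a$, $|g|\le b$ and $P_0(\mathcal B_j)\le2/(kJ)$. The function $g$ is centered on each box by symmetry. So is $f$, because $e^{-2u}(2\eta/J-\dot\eta)$ is the derivative of $-e^{-2u}\eta/J$, which vanishes at the endpoints of $I$.

We now check A3. The smooth cumulative hazard is
$$u+\varepsilon b\int_0^u\vartheta\eta-\varepsilon\frac{ab}J\int_0^u\frac{\vartheta^2\eta^2}{1+(a/J)\vartheta\eta}.\tag{5.9}$$
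Since $\eta$ integrates to zero over each interval $I$, the first integral is $\omega_A(x)$ times a number of size at most $1/J$. Thus, on each cell, (5.9) minus $u$ is a smooth function of $\omega_A(x)$. This function vanishes at zero, and its derivatives of each fixed order are $O(b/J)$. Its Hölder norm of order $s_+$ in $x$ is therefore at most $Mk^{s_+/d}b/J=Mc_2$.

By (5.8), the sum of the two cumulative hazards is $2u-\log\{1+(a/J)\vartheta\eta\}$. The logarithm has Hölder norm of order $s_-$ at most $Mk^{s_-/d}a/J=Mc_2$. So A3 holds when $c_2$ is small.

At $u=1$ the two cumulative hazards add up to $2$. By (5.9) they equal $1\mp\varepsilon D(x)$, where
$$D(x)=\frac{ab}J\int_0^1\frac{\vartheta^2\eta^2}{1+(a/J)\vartheta\eta}\,du\in[0,1].$$
Hence $\psi=\int\exp\{-1\pm\varepsilon D(x)\}\,dx$, with a sign that does not depend on $x$. Finally,
$$\int D(x)\,dx\ge\frac{ab}{MJ}\cdot\frac1{k_*}\sum_j\theta_j^2.\qquad∎$$

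**Proof of Proposition 3.11.** Use the construction of Section 2 with $\alpha$ in place of $s_+$. Take the cell containing $x$ with side $h=2^{-l}$ of order $n^{-1/(2\alpha+d+1)}$. Let $L_h(u)=h^{-1}L(u/h)$, where $L$ is a compactly supported Lipschitz kernel with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil$. From one Poisson sample compute
$$\hat S_p(u)=\prod_{Y_i\le u,\ \delta_i=1}(1-K_{ip}(Y_i)),\qquad-\sum_p\pi_p(x)\int L_h(u-t)\,\hat S_p(du).$$
Average the second statistic over $\lfloor nh^d/(2r)\rfloor$ samples, and truncate the result to $[0,B]$. As in Lemma 3.6, this takes $O(\log^2n)$ bits, and failures and rounding are negligible.

Let $S_p=\mathbb E\hat S_p$. Compensation, polynomial reproduction and $\sum_i|K_{ip}|\le M$ give
$$S_p'(u)=-\mathbb E\Big[\hat S_p(u-)\sum_iK_{ip}(u)\lambda(u|X_i)\Big]=-\lambda(u|x_p)S_p(u)+O(h^\alpha).$$
By Gronwall's inequality, $-S_p'=\phi(\cdot|x_p)+O(h^\alpha)$. Since $\phi$ is jointly $\alpha$-Hölder, interpolation and smoothing leave a total bias $O(h^\alpha)$.

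The statistic from one sample is the sum of a bounded compensator and a martingale integral. The variance of the latter is at most
$$M\,\mathbb E\int L_h^2(u-t)\sum_i|K_i(u)|^2\,du\le\frac M{rh}.$$
Since $rh\to0$, the average has variance $O(1/(nh^{d+1}))$. The choice of $h$ gives the result. ∎

## References

[1] Aalen, O.O. (1989). A linear regression model for the analysis of life times, *Statist. Med.*, 8, 907–925.

[2] Alon, N., Matias, Y., Szegedy, M. (1999). The space complexity of approximating the frequency moments, *J. Comput. System Sci.*, 58, 137–147.

[3] Aurouet, D., Patilea, V. (2025). Continuously updated estimation of conditional hazard functions, arXiv:2503.08356.

[4] Beran, R. (1981). Nonparametric regression with randomly censored survival data, Technical report, University of California, Berkeley.

[5] Canonne, C.L., Yang, J.Q. (2023). Simpler distribution testing with little memory, arXiv:2311.01145.

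[6] Dabrowska, D.M. (1989). Uniform consistency of the kernel conditional Kaplan–Meier estimate, *Ann. Statist.*, 17, 1157–1167.

[7] Diakonikolas, I., Gouleakis, T., Kane, D.M., Rao, S. (2019). Communication and memory efficient testing of discrete distributions, arXiv:1906.04709.

[8] Giles, M.B. (2008). Multilevel Monte Carlo path simulation, *Oper. Res.*, 56, 607–617.

[9] Gill, R.D., Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis, *Ann. Statist.*, 18, 1501–1555.

[10] Hadar, U., Liu, J., Polyanskiy, Y., Shayevitz, O. (2019). Communication complexity of estimating correlations, *Proc. 51st ACM Symposium on Theory of Computing*.

[11] Hsu, D., Kakade, S.M., Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors, *Electron. Commun. Probab.*, 17, no. 52.

[12] Huang, Y., Ma, H., Zhang, B., Zheng, Q. (2026). Censored quantile regression for streaming data, arXiv:2612.04839.

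[13] Kaplan, E.L., Meier, P. (1958). Nonparametric estimation from incomplete observations, *J. Amer. Statist. Assoc.*, 53, 457–481.

[14] Khardani, S., Semmar, S. (2014). Nonparametric conditional density estimation for censored data based on a recursive kernel, *Electron. J. Statist.*, 8, 2541–2556.

[15] Li, G., Doss, H. (1995). An approach to nonparametric regression for life history data using local linear fitting, *Ann. Statist.*, 23, 787–823.

[16] Musta, E., Patilea, V. (2026). Anytime-valid inference for conditional hazard and survival functions with streaming data, arXiv:2611.22477.

[17] Newey, W.K., Robins, J.M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation, arXiv:1801.09138.

[18] Quan, M., Lin, Z. (2022). Optimal one-pass nonparametric estimation under memory constraint, arXiv:2208.08668.

[19] Robins, J.M., Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers, in *AIDS Epidemiology: Methodological Issues*, Boston: Birkhäuser, 297–331.

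[20] Robins, J.M., Tchetgen Tchetgen, E., Li, L., van der Vaart, A. (2009). Semiparametric minimax rates, *Electron. J. Statist.*, 3, 1305–1321.

[21] Slaoui, Y., Khardani, S. (2020). Adaptive recursive kernel conditional density estimators under censoring data, *ALEA Lat. Am. J. Probab. Math. Stat.*, 17, 389–417.

[22] Stein, C. (1986). *Approximate Computation of Expectations*, Hayward: Institute of Mathematical Statistics.

[23] van der Laan, M.J., Robins, J.M. (2003). *Unified Methods for Censored Longitudinal Data and Causality*, New York: Springer.

[24] Westling, T., Luedtke, A., Gilbert, P., Carone, M. (2024). Inference for treatment-specific survival curves using machine learning, *J. Amer. Statist. Assoc.*, 119, 1541–1553.

[25] Wolverton, C., Wagner, T.J. (1969). Asymptotically optimal discriminant functions for pattern classification, *IEEE Trans. Inform. Theory*, 15, 258–265.

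[26] Wu, Z., Wang, Z., Deng, M. (2026). The cost of working memory in streaming mean estimation, arXiv:2610.39540.

[27] Yamato, H. (1972). Sequential estimation of a continuous probability density function and mode, *Bull. Math. Statist.*, 14, 1–12.

[28] Zeng, D. (2004). Estimating marginal survival function by adjusting for dependent censoring using many covariates, *Ann. Statist.*, 32, 1533–1555.
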